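\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{\bf Stability of learned Wasserstein Hamiltonian flows: a sharp bound for the Fisher information and counterexamples with pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Ortega, and Yin showed that, when the internal energy vanishes, the density of a Wasserstein Hamiltonian flow is Lipschitz in its external and interaction potentials for the Wasserstein distance $\cW_2$. We study how far this estimate extends to other internal energies. For the Fisher information with coefficient $\hbar^2/8$ on the torus, the flow is given by the Hartree equation. For sufficiently regular potentials, bounded times, and a common initial state, we prove that an error $\delta$ in the potentials produces a worst-case $\cW_2$ error of exact order $\delta+\sqrt{\hbar\delta}$, for bounded $\delta$ and $\hbar$. In $\cW_1$ the order is $\delta$. The upper bounds are uniform in $\hbar$ and in the initial state, and the exponent $1/2$ is optimal even among smooth, strictly positive flows. For the power-law energy $\kappa\rho^m/(m-1)$, we construct shock-free flows with vacuum that are much less stable. On the torus in dimension at least two, no H\"older estimate uniform in the initial density holds if $1<m<3/2$, even in $\cW_1$. For every $m>1$, there is no modulus of continuity that is uniform as $\kappa\to0$, and on the plane there is none for fixed $\kappa$ that is uniform in the initial density.
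\end{abstract}

\section{Introduction}

A \emph{Wasserstein Hamiltonian flow} \cite{CLZ} on the torus $\T^d=(\R/2\pi\Z)^d$ consists of a probability density $\rho_t$ and a velocity potential $\Phi_t$ that solve
\begin{equation}\label{whf}
\partial_t\rho+\nabla\cdot(\rho\nabla\Phi)=0,\qquad
\partial_t\Phi+\tfrac12|\nabla\Phi|^2+\frac{\delta\mathcal U}{\delta\rho}+V+W*\rho=0.
\end{equation}
Here $\mathcal U$ is the internal energy, $V$ the external potential, and $W$ the interaction potential. Hu, Ortega, and Yin \cite{HOY} recently constructed kernel estimators $(\wh V,\wh W)$ of $(V,W)$ from density observations, with $\mathcal U$ known, and bounded their error in a reproducing kernel Hilbert space (RKHS) norm. To pass from potentials to trajectories, they compare $\rho_t$ with the flow $\wh\rho_t$ generated by $(\wh V,\wh W)$ from the same initial velocity potential. Their stability estimate \cite[Section 4.4]{HOY} has the form
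\begin{equation}\label{hoy}
\sup_{t\le T}\cW_2(\rho_t,\wh\rho_t)\le C\Big(\cW_2(\rho_0,\wh\rho_0)+\|\wh V-V\|_{\mathcal H_{K_1}}+\|\wh W-W\|_{\mathcal H_{K_2}}\Big),
\end{equation}
where $\cW_p$ is the Wasserstein distance of order $p$. The constant depends on $T$, $d$, the kernels, and the $C^2$ norms of $\Phi_0$ and of the potentials. It does not depend on the densities.

Estimate \eqref{hoy} is proved for $\mathcal U=0$. The learning method of \cite{HOY}, on the other hand, is intended for two nonzero internal energies, the \emph{Fisher information} and the \emph{power law}:
\begin{equation}\label{energies}
\mathcal U_\hbar(\rho)=\frac{\hbar^2}{8}\int|\nabla\log\rho|^2\rho\,dx,\qquad
\mathcal U_{m,\kappa}(\rho)=\frac{\kappa}{m-1}\int\rho^m\,dx,\quad m>1.
\end{equation}
This raises the question of whether the hypothesis $\mathcal U=0$ can be removed and, if it cannot, what replaces \eqref{hoy}.

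\paragraph{Main results and structure of the paper.}
Let $\delta$ be the error in the potentials, measured in the Fourier norm of order two defined in Section~\ref{sec:flows}. Unless stated otherwise, the two flows have the same initial state.
\begin{enumerate}
\item In Section~\ref{sec:upper}, we treat the Fisher information, with flows continued through vacuum by the Hartree equation. If $V$ and $W$ have finite Fourier norms of order three, then (Theorem~\ref{thm:upper})
\begin{equation}\label{main}
\cW_1(\rho_t,\wh\rho_t)\le C\delta,\qquad
\cW_2(\rho_t,\wh\rho_t)\le C\big(\delta+\sqrt{\hbar\delta}\big),\qquad t\le T.
\end{equation}
The constant is independent of $\hbar$, of the dimension, and of the initial wave function, which need only lie in $L^2$.

\item In Section~\ref{sec:lower}, we show that both bounds in \eqref{main} are attained up to constants, for all $\delta\le1$ and all $\hbar$ in a bounded interval (Theorem~\ref{thm:lower}). The potentials are $V=W=\wh W=0$ and $\wh V=\delta\sin x_1$. Thus the linear dependence on the potentials in \eqref{hoy} persists exactly in the range $\delta\gtrsim\hbar$. For fixed $\hbar$, every exponent above $1/2$ fails even for flows that stay smooth and strictly positive (Proposition~\ref{prop:positive}).

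\item In Section~\ref{sec:pressure}, we treat the power law, allowing densities with compact support (Theorem~\ref{thm:pressure}). On $\T^d$ with $d\ge2$, for fixed $\kappa$ and $1<m<3/2$, every H\"older exponent fails for some smooth $V$, even in $\cW_1$. For every $m>1$, perturbations of $V$ that tend to zero can change the density by a fixed amount, both on $\T^d$ as $\kappa\to0$ and on $\R^2$ with $\kappa$ fixed.
\end{enumerate}
The lemmas are proved in Appendix~\ref{app}.

\paragraph{Related work.}
Estimates such as \eqref{hoy} go back to Dobrushin \cite{Dob}. A version for learned gradient flows is given in \cite{CEMT}. Their quantum counterparts rely on the transport pseudo-distances of Golse, Mouhot, and Paul \cite{GMP,GP17}; see also \cite{IL}. These pseudo-distances are at least of order $\sqrt\hbar$, even between equal states.

The closest result to Theorem~\ref{thm:upper} that we know is that of Golse and Paul \cite{GP21}. For suitable initial states, they bound the pseudo-distance between a flow and its perturbation by $C(\sqrt\hbar+\sqrt\delta)$, and deduce H\"older bounds in a weak metric that are uniform in $\hbar$. They allow rougher perturbations than we do, and they compare full quantum states. We compare position densities only. In exchange, \eqref{main} holds for all initial states, has no additive error in $\hbar$, and is sharp in both parameters.

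Our proof propagates commutator bounds with the help of Fourier norms of the potential, a technique used in \cite{BPS}. The additional ingredient needed for $\cW_2$ is a weighted commutator bound. We combine it with a variant of the inequality between $\cW_2^2$ and the Zolotarev distance, due to Rio \cite{Rio} in one dimension and to Bo\l botowski and Bouchitt\'e \cite{BB} in general. The variant also controls the gradient of the test function. Our lower bound uses the Talbot revival of a periodic wave \cite{BK}.

For the power law, \eqref{whf} is the irrotational isentropic Euler system. The relative energy method \cite{Daf} gives stability with constants that depend on derivatives of a reference solution. Nonuniform dependence on the initial data in Sobolev norms for gas dynamics is proved in \cite{KT}. We consider dependence on the force, in a weak distance. Our examples belong to the classical family of affine gas motions \cite{Dys,Sid}, and resonant coupling between the modes of trapped affine clouds is known in physics \cite{DMP}. What we add is a lower bound on the amplification for nearly collapsing clouds, together with the nonlinear estimates that turn it into a failure of stability.

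\section{Wasserstein Hamiltonian flows with internal energy}\label{sec:flows}

We write $\mathcal P_+$ for the set of smooth, strictly positive probability densities on $\T^d$. All potentials are real. For $f=\sum_k\mathsf c_k(f)e_k$, where $e_k(x)=e^{ik\cdot x}$, set
\[
|f|_j=\sum_{k\ne0}|k|^j|\mathsf c_k(f)|,\qquad j=1,2,3.
\]
If $K$ is a translation-invariant Mercer kernel of class $C^6$, its Fourier coefficients $a(k)\ge0$ satisfy $\sum|k|^6a(k)<\infty$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{embedding}
|f|_1\le|f|_2\le|f|_3\le C_K\|f\|_{\mathcal H_K}.
\end{equation}
The class $C^6$ is the one assumed in the convergence theorem of \cite{HOY}.

The symbol $\|\cdot\|$ denotes the $L^2$ norm or the operator norm. Inner products are linear in the second argument, and functions act on $L^2$ by multiplication. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

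\subsection{The Fisher information}

For $\mathcal U=\mathcal U_\hbar$ and $\rho\in\mathcal P_+$, the Madelung transform $\Psi=\sqrt\rho\,e^{i\Phi/\hbar}$ identifies \eqref{whf} with the Hartree equation
\begin{equation}\label{hartree}
i\hbar\,\partial_t\Psi=-\tfrac{\hbar^2}{2}\Delta\Psi+P_t\Psi,\qquad P_t=V+W*\rho_t,\qquad\rho_t=|\Psi_t|^2.
\end{equation}
For continuous $V,W$ and a unit vector $\Psi_0\in L^2(\T^d)$, the Duhamel formula and conservation of the norm give a unique global solution in $C(\R;L^2)$. We take this as the definition of the flow, also when $\rho_t$ has zeros. We write $\wh\Psi_t$, $\wh\rho_t$, $\wh P_t$ for the objects associated with $(\wh V,\wh W)$.

Let $S(t,s)$ be the unitary propagator of the linear equation with potential $P_t$, and let $S_0(\tau)=e^{i\hbar\tau\Delta/2}$. A computation on the Fourier basis shows that $G_k(\tau)=S_0(\tau)e_kS_0(-\tau)$ acts by
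\begin{equation}\label{weyl}
G_k(\tau)\psi(x)=e^{ik\cdot x-i\hbar\tau|k|^2/2}\,\psi(x-\hbar\tau k).
\end{equation}

\subsection{The power law}\label{sec:affine}

For $\mathcal U=\mathcal U_{m,\kappa}$, a \emph{shock-free flow} is a pair with $\rho\ge0$ continuous and $\Phi$ smooth, such that the continuity equation holds in distributions and both equations in \eqref{whf} hold classically on $\{\rho>0\}$.

Put $\nu=m-1$, and let $\varrho(y)=c_m(1-|y|^2)_+^{1/\nu}$ have unit mass on $\R^2$. A \emph{cloud} of mass $\mu$ with semi-axes $a_1(t),a_2(t)>0$ is given by
\[
\rho_t(x)=\frac{\mu}{a_1a_2}\,\varrho\Big(\frac{x_1}{a_1},\frac{x_2}{a_2}\Big),\qquad
\Phi_t(x)=\sum_{i=1}^2\frac{\dot a_i}{2a_i}x_i^2+\Phi_t(0).
\]
It solves the continuity equation. Where $\rho>0$, we have
\[
\frac{\delta\mathcal U}{\delta\rho}=\frac\lambda2(a_1a_2)^{-\nu}\Big(1-\sum_i\frac{x_i^2}{a_i^2}\Big),\qquad
\lambda=\lambda(\mu)=\frac{2m\kappa}{\nu}(c_m\mu)^\nu.
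\]
Suppose that $W=0$ and that $V=\frac12(q_1x_1^2+q_2x_2^2)$ on the support. Comparing coefficients of $x_i^2$ shows that the second equation in \eqref{whf} holds on $\{\rho>0\}$, for a suitable $\Phi_t(0)$, precisely when
\begin{equation}\label{axes}
\ddot a_i=-q_ia_i+\lambda(a_1a_2)^{-\nu}a_i^{-1},\qquad i=1,2.
\end{equation}
By cutting off $\Phi$ outside the supports, clouds that stay in disjoint discs of $\T^2$ can be combined into a shock-free flow. If $m<2$, then $\rho$ is of class $C^1$, and $(\rho,\nabla\Phi)$ is a classical solution of the Euler equations in conservation form.

\section{Stability estimates for the Fisher information}\label{sec:upper}

Fix $t\in[0,T]$, and suppose that $|V|_3+|W|_3\le M$. Put $M_2=|V|_2+|W|_2$, so that $|P_s|_2\le M_2$ and $|P_s|_3\le M$ for all $s$. For $0\le s\le t$, define
\[
\cA_s[\phi]=S(t,s)\,\phi\,S(s,t),\qquad\sigma(\tau)=\frac{\sinh(\sqrt{M_2}\,\tau)}{\sqrt{M_2}},
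\]
with $\sigma(\tau)=\tau$ if $M_2=0$. By \eqref{weyl}, in the free case $\cA_s[\phi]$ moves mass over distances of order $\hbar$. The first lemma expresses this property for general potentials.

\begin{lemma}[{\bf Commutator bounds}]\label{lem:comm}
Let $|\phi|_2<\infty$ and $0\le s\le t$.
\begin{description}
\item[(i)] Every Lipschitz function $f$ on $\T^d$ satisfies $\|[f,\cA_s[\phi]]\|\le\hbar\,\sigma(t-s)\Lip(f)\,|\phi|_1$.
\item[(ii)] If $h\in C^1(\T^d)$, $\Lip(\nabla h)\le1$, and $w=|\nabla h|+\hbar$, then $\|[h,\cA_s[\phi]]\,w^{-1}\|\le C(M,T)\,\hbar\,|\phi|_2$.
\end{description}
\end{lemma}

The second lemma shows that the test functions in (ii) detect $\cW_2$.

\begin{lemma}\label{lem:test}
For any probability densities $\rho,\wh\rho$ on $\T^d$, there is a real $h\in C^1(\T^d)$ such that
\[
\Lip(\nabla h)\le1,\qquad\|\nabla h\|_{L^2(\rho)}\le\cW_2(\rho,\wh\rho),\qquad
\int h\,(\wh\rho-\rho)\,dx\ge\tfrac14\cW_2^2(\rho,\wh\rho).
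\]
\end{lemma}

\begin{theorem}[{\bf Stability with Fisher information}]\label{thm:upper}
Let $|V|_3+|W|_3\le M$ and $\delta=|\wh V-V|_2+|\wh W-W|_2<\infty$. For every $\hbar>0$, every unit vector $\Psi_0=\wh\Psi_0\in L^2(\T^d)$, and every $t\in[0,T]$, the solutions of \eqref{hartree} satisfy
\begin{align}
\cW_1(\rho_t,\wh\rho_t)&\le\frac{\cosh(\Omega t)-1}{\Omega^2}\big(|\wh V-V|_1+|\wh W-W|_1\big),\qquad\Omega^2=|V|_2+2|W|_2,\label{w1}\\
\cW_2(\rho_t,\wh\rho_t)&\le C(M,T)\big(\delta+\sqrt{\hbar\delta}\big).\label{w2}
\end{align}
The fraction in \eqref{w1} is read as $t^2/2$ if $\Omega=0$.
\end{theorem}

\begin{proof}
The difference of the effective potentials is
\[
\phi_s=\wh P_s-P_s=\wh V-V+(\wh W-W)*\wh\rho_s+W*(\wh\rho_s-\rho_s).
\]
Since $|\int e_k(\wh\rho_s-\rho_s)|\le|k|\,\cW_1(\rho_s,\wh\rho_s)$, we have
\begin{equation}\label{phi}
|\phi_s|_j\le|\wh V-V|_j+|\wh W-W|_j+|W|_{j+1}\cW_1(\rho_s,\wh\rho_s),\qquad j=1,2.
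\end{equation}
The unit vectors $\chi(s)=S(t,s)\wh\Psi_s$ join $\chi(0)=\Psi_t$ to $\chi(t)=\wh\Psi_t$. By the Duhamel formula,
\begin{equation}\label{path}
\chi'(s)=-\frac i\hbar\cA_s[\phi_s]\chi(s).
\end{equation}
Consequently, for every bounded real function $f$,
\begin{equation}\label{difference}
\int f\,(\wh\rho_t-\rho_t)\,dx=\frac i\hbar\int_0^t\big\langle\chi(s),[\cA_s[\phi_s],f]\,\chi(s)\big\rangle\,ds.
\end{equation}
Lemma~\ref{lem:comm}(i) and Kantorovich--Rubinstein duality give
\[
\cW_1(\rho_t,\wh\rho_t)\le\int_0^t\sigma(t-s)|\phi_s|_1\,ds.
\]
With \eqref{phi}, this is a Volterra inequality with nonnegative kernel, valid for all $t\le T$. The solution of the corresponding equality satisfies $y''=\Omega^2y+|\wh V-V|_1+|\wh W-W|_1$ and $y(0)=y'(0)=0$. This proves \eqref{w1}. Inserting \eqref{w1} in \eqref{phi} yields $|\phi_s|_2\le C\delta$ for $s\le T$.

Now let $h$ be given by Lemma~\ref{lem:test} for $(\rho_t,\wh\rho_t)$. Put $w=|\nabla h|+\hbar$ and $D=\cW_2(\rho_t,\wh\rho_t)$. By \eqref{path},
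\[
(w\chi)'=-\frac i\hbar\cA_s[\phi_s]\,w\chi-\frac i\hbar[w,\cA_s[\phi_s]]\,\chi.
\]
The operator $\cA_s[\phi_s]$ is self-adjoint. Since $\Lip(w)\le1$, the last term has norm at most $C\delta$ by Lemma~\ref{lem:comm}(i). Therefore
\[
\|w\chi(s)\|\le\|w\Psi_t\|+C\delta\le D+\hbar+C\delta.
\]
We apply \eqref{difference} with $f=h$ and use Lemma~\ref{lem:comm}(ii) to obtain
\[
\tfrac14D^2\le C\delta\int_0^t\|w\chi(s)\|\,ds\le C\delta\,(D+\hbar+\delta).
\]
Solving this quadratic inequality gives \eqref{w2}.
\end{proof}

Together with \eqref{embedding}, the theorem gives the following substitute for \eqref{hoy}.

\begin{corollary}[{\bf From RKHS errors to trajectory errors}]
Let $K_1,K_2$ be translation-invariant Mercer kernels of class $C^6$ on $\T^d$. Let $(V,W)$ and $(\wh V,\wh W)$ be at distance $e$ in $\mathcal H_{K_1}\times\mathcal H_{K_2}$. Then the solutions of \eqref{hartree} with a common initial state satisfy
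\[
\cW_1(\rho_t,\wh\rho_t)\le Ce,\qquad\cW_2(\rho_t,\wh\rho_t)\le C\big(e+\sqrt{\hbar e}\big),\qquad t\le T,
\]
where $C$ depends only on $T$, the kernels, and the norm of $(V,W)$.
\end{corollary}

\section{Lower bounds for the Fisher information}\label{sec:lower}

Throughout this section,
\begin{equation}\label{pair}
V=W=\wh W=0,\qquad\wh V=\delta\sin x_1,
\end{equation}
so that $|\wh V|_j=\delta$. The function $\sin x_1$ belongs to the RKHS of every translation-invariant kernel whose Fourier coefficient at $(1,0,\dots,0)$ is positive. The lower bounds therefore apply to all such RKHS norms, including the periodic Gaussian ones used in \cite{HOY}.

We give the proofs for $d=1$. The general case follows by taking functions of $x_1$ only, because projection onto $x_1$ does not increase Wasserstein distances.

\begin{lemma}[{\bf First-order response}]\label{lem:first}
Let $\wh\Psi_0=\Psi_0$, and suppose that at some time $t>0$ the free solution $\Psi_t=\psi$ is real and nonnegative. For a bounded real function $f$, put
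\[
I_f(y)=\int_\T\cos x\,\big[f(x+y)-f(x-y)\big]\psi(x+y)\psi(x-y)\,dx.
\]
Then
\[
\bigg|\int f\,(\rho_t-\wh\rho_t)\,dx-\frac{2\delta}{\hbar^2}\int_0^{\hbar t/2}I_f(y)\,dy\bigg|
\le\frac{\delta^2t^2}{\hbar^2}\sup_{0\le z\le\hbar t}\|f-f(\cdot-z)\|_\infty.
\]
If $f$ is a nondecreasing function of $\sin x$ and $0\le y\le\pi$, the integrand in $I_f(y)$ is nonnegative.
\end{lemma}

We apply the lemma to a density made of bumps separated by gaps of width comparable to $\hbar$. The perturbation moves a mass of order $\delta$ across a typical gap. There are about $1/\hbar$ gaps, so the quadratic transport cost is of order $\hbar\delta$.

\begin{theorem}[{\bf Sharpness}]\label{thm:lower}
Let $T,\hbar_0>0$. There is $c=c(T,\hbar_0)>0$ with the following property. For all $\hbar\in(0,\hbar_0]$ and $\delta\in(0,1]$, there is $\rho_0\in\mathcal P_+$ such that the solutions of \eqref{hartree} with potentials \eqref{pair} and $\Psi_0=\wh\Psi_0=\sqrt{\rho_0}$ satisfy
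\[
\sup_{t\le T}\cW_2(\rho_t,\wh\rho_t)\ge c\big(\delta+\sqrt{\hbar\delta}\big).
\]
For the uniform initial density, $\sup_{t\le T}\cW_1(\rho_t,\wh\rho_t)\ge c\delta$.
\end{theorem}

\begin{proof}
\emph{Step 1: the term $\delta$.} Let $\Psi_0$ be constant, so that $\rho_t$ is uniform, and put $Y(t)=\int\sin x\,\wh\rho_t\,dx$. The current $j=\hbar\operatorname{Im}(\overline{\wh\Psi}\,\partial_x\wh\Psi)$ satisfies
\[
\partial_t\wh\rho=-\partial_xj,\qquad
\partial_tj+\partial_x\Big(|\hbar\partial_x\wh\Psi|^2-\tfrac{\hbar^2}{4}\partial_x^2\wh\rho\Big)=-\delta\cos x\,\wh\rho.
\]
Hence $Y(0)=Y'(0)=0$ and
\[
Y''=-\int\sin x\,|\hbar\partial_x\wh\Psi_t|^2dx-\frac{\hbar^2}{4}Y-\delta\int\cos^2x\,\wh\rho_t\,dx.
\]
Differentiating \eqref{hartree} in $x$ gives $\|\hbar\partial_x\wh\Psi_t\|\le\delta t$. By \eqref{w1}, both $|Y|$ and $|\int\cos^2x\,\wh\rho_t-\frac12|$ are at most $\delta t^2/2$. It follows that $Y''\le-\delta/2+(2+\hbar_0^2)\delta t^2$. Thus $\cW_2\ge\cW_1\ge|Y|\ge\delta t^2/8$ at a small time $t$ that depends only on $T$ and $\hbar_0$.

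This proves the last assertion. It also proves the first one when $\delta\ge c_1\hbar$, for any fixed $c_1>0$.

\emph{Step 2: the term $\sqrt{\hbar\delta}$.} Let $n$ be the smallest multiple of $4$ with $n\ge4\pi/(\hbar T)$, and set
\[
\ell=\frac{2\pi}{n},\qquad t=\frac{2\ell}{\hbar}.
\]
Since $4\pi/T\le n\hbar\le4\pi/T+4\hbar_0$, we have $c\le t\le T$ and $\ell\ge c\hbar$.

Fix a smooth $\zeta\ge0$ on $\T$ with $\|\zeta\|=1$, supported in $[-\pi/2,\pi/2]$, and with $\zeta\ge c_0>0$ on $[-\pi/4,\pi/4]$. Take $\Psi_0=\psi$, where $\psi(x)=\zeta(nx)$. This function is supported within distance $\ell/4$ of $\ell\Z$, and it is at least $c_0$ within distance $\ell/8$ of $\ell\Z$. Its frequencies are of the form $nk$, and $\hbar t(nk)^2/2=2\pi nk^2$. Therefore $\Psi_t=\psi$.

Define $f(x)=\sin(k\ell)$ for $|x-k\ell|\le3\ell/8$, $k\in\Z$, and interpolate linearly in between. Then $\Lip(f)\le4$. Because $4$ divides $n$, the function $f$ is symmetric about $\pi/2$ and nondecreasing on $[-\pi/2,\pi/2]$. It is thus a nondecreasing function of $\sin x$, and the integrand in $I_f(y)$ is nonnegative for $0\le y\le\ell$.

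For $|y-\ell/2|\le\ell/16$, we keep only the intervals $|x-(k+\frac12)\ell|\le\ell/16$ in the integral and obtain
\[
I_f(y)\ge4c_0^2\sin\frac{\ell}{16}\,\sin\frac\ell2\,\sum_{k=0}^{n-1}\cos^2\big((k+\tfrac12)\ell\big)
=2nc_0^2\sin\frac{\ell}{16}\,\sin\frac\ell2\ge c\ell.
\]
Lemma~\ref{lem:first} now gives
\[
\int f\,(\rho_t-\wh\rho_t)\,dx\ge c\delta t^2-\frac{4\delta^2t^3}{\hbar}\ge c\delta
\]
for $\delta\le c_1\hbar$, where $c_1=c_1(T,\hbar_0)$ is sufficiently small.

If $x\in\operatorname{supp}\psi$, then $f$ is constant within distance $\ell/8$ of $x$. Hence $|f(x)-f(x')|\le32\operatorname{dist}(x,x')^2/\ell$ for all $x'\in\T$. Integrating against an optimal coupling yields
\[
\cW_2^2(\rho_t,\wh\rho_t)\ge c\ell\delta\ge c\hbar\delta,
\]
which is the required bound for $\delta\le c_1\hbar$.

Finally, replace $\psi$ by $(\psi+\eta)/\|\psi+\eta\|$ with $\eta>0$. Both evolutions are unitary, so both densities at time $t$ converge in $L^1$ as $\eta\to0$. The bound therefore persists for small $\eta$, with half the constant, and now $\rho_0\in\mathcal P_+$.
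\end{proof}

The wave functions in this proof may vanish at positive times. The next result shows that the exponent $1/2$ remains optimal if flows are required to stay in $\mathcal P_+$.

\begin{proposition}[{\bf Optimal exponent on the density manifold}]\label{prop:positive}
Let $\hbar,T>0$ and $\theta>1/2$. There are an initial state $(\rho_0,\Phi_0)\in\mathcal P_+\times C^\infty(\T^d)$, independent of $\delta$, and times $t_\delta\le T$ with the following properties. For small $\delta$, both solutions of \eqref{whf} with $\mathcal U=\mathcal U_\hbar$ and potentials \eqref{pair} are smooth and have strictly positive densities on $[0,t_\delta]$. Moreover,
\[
\lim_{\delta\to0}\delta^{-\theta}\,\cW_2(\rho_{t_\delta},\wh\rho_{t_\delta})=\infty.
\]
\end{proposition}

\begin{proof}
Choose an integer $q\ge1$ with $\frac12+\frac1{4q+1}<\theta$. Constants may now depend on $q$, $\hbar$, and $T$. Let $\psi=c_q\sin^{2q}x$ have unit norm, and put $Z(\tau,\cdot)=S_0(-\tau)\psi$. This function is entire in $(\tau,x)$, and it is even and $\pi$-periodic in $x$.

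Let $\pm\xi_1,\dots,\pm\xi_q$ be the zeros of the Hermite polynomial $e^{-\partial_x^2/2}x^{2q}$. They are real and nonzero. The Taylor expansion of $Z$ at the origin, for $\tau\ge0$, is
\[
Z(\tau,x)=c_q\,e^{-i\hbar\tau\partial_x^2/2}x^{2q}+O\big((x^2+\tau)^{q+1}\big)
=c_q\prod_{k=1}^q(x^2-i\hbar\tau\xi_k^2)+O\big((x^2+\tau)^{q+1}\big).
\]
Each factor has modulus comparable to $x^2+\tau$, and $\psi$ vanishes only at $0$ and $\pi$. Hence there is $0<\tau_0\le\min\{T,\pi/\hbar\}$ such that
\begin{equation}\label{size}
|Z(\tau,x)|\asymp(\sin^2x+\tau)^q,\qquad0\le\tau\le\tau_0,\quad x\in\T.
\end{equation}
Take $\Psi_0=Z(\tau_0,\cdot)$, so that $\Psi_t=Z(\tau_0-t,\cdot)$. The function $\Psi_0$ has no zeros and is even, so its winding number is zero. It therefore defines a smooth periodic pair $(\rho_0,\Phi_0)$.

Let $f$ be the indicator function of $(0,\pi)$, and set $Q(t)=\int f\,(\rho_t-\wh\rho_t)\,dx$. For $0<y\le\pi/2$, the integrand in $I_f(y)$ is nonnegative, and it is positive for $|x|<y$. Lemma~\ref{lem:first} thus gives $Q(\tau_0)\ge2c_*\delta$ for small $\delta$, with $c_*>0$. The Duhamel formula in $H^2$ gives $\|\wh\Psi_t-\Psi_t\|_{H^2}\le C\delta$ on $[0,\tau_0]$. By the Sobolev embedding and the equation,
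\[
\|\wh\Psi_t-\Psi_t\|_\infty\le C\delta,\qquad|Q'(t)|\le C\delta.
\]

Set $r=\eta\,\delta^{1/(4q+1)}$ and $t_\delta=\tau_0-r^2$, where $\eta>0$ is fixed below. On $[0,t_\delta]$, \eqref{size} gives $|\Psi_t|\ge cr^{2q}$, and $r^{2q}/\delta\to\infty$. For small $\delta$, neither wave function vanishes on this interval, so both define smooth solutions of \eqref{whf}. We also have $Q(t_\delta)\ge c_*\delta$.

By \eqref{size}, the mass of $\rho_{t_\delta}$ within distance $r$ of $\{0,\pi\}$ is at most $Cr^{4q+1}$. We choose $\eta$ so that this is at most $c_*\delta/2$. Every coupling moves a mass of at least $c_*\delta$ out of $(0,\pi)$, so it moves a mass of at least $c_*\delta/2$ over a distance of at least $r$. Therefore
\[
\cW_2(\rho_{t_\delta},\wh\rho_{t_\delta})\ge c\,\delta^{\frac12+\frac1{4q+1}}.\qedhere
\]
\end{proof}

\begin{remark}[{\bf Different initial densities}]
The term $\cW_2(\rho_0,\wh\rho_0)$ in \eqref{hoy} has no counterpart for $\hbar>0$, even when all potentials and both initial phases vanish. Let $\Psi_0\propto2+\cos x$ and $\wh\Psi_0\propto(1+\frac14\cos nx)\Psi_0$. Then $\Psi_t\propto2+e^{-i\hbar t/2}\cos x$ and, by \eqref{weyl},
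\[
\wh\Psi_t(x)\propto\Psi_t(x)+\tfrac18e^{-i\hbar n^2t/2}\sum_\pm e^{\pm inx}\Psi_t(x\mp\hbar nt).
\]
Neither function ever vanishes. As $n\to\infty$, we have $\cW_2(\rho_0,\wh\rho_0)\to0$. At $t=\pi/(\hbar n)$, however, $\rho_t$ tends to $\rho_0$, while $\wh\rho_t$ tends weakly to $\frac{32}{33}\rho_0+\frac1{33}\rho_0(\cdot+\pi)\ne\rho_0$.
\end{remark}

\section{Lower bounds for power-law energies}\label{sec:pressure}

We release a round cloud from rest in a harmonic well. If its pressure is small, it contracts to a small radius $\eps$, rebounds, and repeats this motion periodically. We show that the rebounds strongly amplify a small anisotropy of the well.

\subsection{The periodic cloud and its perturbations}

In \eqref{axes}, take $q_1=\omega^2(1+\delta)$ and $q_2=\omega^2(1-\delta)$, and measure time in units of $1/\omega$. Define $\eps$ by $\lambda=\omega^2\nu\eps^{2\nu}$, so that
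\begin{equation}\label{epsilon}
\eps=c(m,\omega)\,\kappa^{1/(2\nu)}\mu^{1/2}.
\end{equation}
For $a=(a_1+a_2)/2$ and $b=(a_1-a_2)/2$, the equations become
\begin{equation}\label{ab}
\ddot a=-a+pa-\delta b,\qquad\ddot b=-b-pb-\delta a,\qquad p=\nu\eps^{2\nu}(a^2-b^2)^{-\nu-1}.
\end{equation}
For $\delta=0$, the solution released from rest at $(a,b)=(1,0)$ is $(R,0)$, where
\begin{equation}\label{R}
\ddot R=-R+p_0R,\qquad p_0=\nu\eps^{2\nu}R^{-2\nu-2},\qquad
\dot R^2=1+\eps^{2\nu}-R^2-(\eps/R)^{2\nu}.
\end{equation}
In this subsection $\eps$ is sufficiently small, and constants depend only on $m$. The function $R$ is periodic, with maximum $1$ and period $2\tau$, say. We shift time so that $R(\pm\tau)=1$. Then $R$ is even and has its minimum at $0$.

The linear response of $b$ to $\delta$ is the solution of
\begin{equation}\label{forced}
\ddot B+(1+p_0)B=-R,\qquad B(-\tau)=\dot B(-\tau)=0.
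\end{equation}
We write $B_n=B(-\tau+2n\tau)$ for its value after $n$ periods.

\begin{lemma}[{\bf Linear amplification}]\label{lem:linear}
For every $m>1$, we have $\tau\asymp1$, $R(t)\asymp\eps+|t|$ on $[-\tau,\tau]$, and $B_1\ge c/\eps$. If $m<3/2$, the equation $\ddot y+(1+p_0)y=0$ has Floquet multipliers $\Lambda^{\pm1}$ over the period $2\tau$, with
\[
\Lambda\ge c\,\eps^{-(3-2m)},\qquad B_n\ge B_1\Lambda^{n-1}\quad(n\ge1).
\]
\end{lemma}

Consider the vector $z=(a-R,\,b,\,\dot a-\dot R,\,\dot b,\,\delta)\in\R^5$. Let $\mathcal M$ be the map that sends its value at $-\tau$ to its value at $\tau$ along \eqref{ab}, and let $L$ be the derivative of $\mathcal M$ at $0$.

\begin{lemma}[{\bf The period map}]\label{lem:period}
Let $m>1$, and suppose that $|z|\le c\eps$ at time $-\tau$. Then the solution of \eqref{ab} exists on $[-\tau,\tau]$ and satisfies $|(a-R,b)|\le R/4$ there. Moreover,
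\[
\|L\|\le C\eps^{-1},\qquad|\mathcal M(z)-Lz|\le C\eps^{-2}|z|^2.
\]
\end{lemma}

\subsection{Failure of the stability estimate}

\begin{theorem}[{\bf Instability with pressure}]\label{thm:pressure}
Let $T>0$, $\mathcal U=\mathcal U_{m,\kappa}$, and $W=\wh W=0$. In each statement below, $\rho$ and $\wh\rho$ are shock-free flows of unit mass on a common interval $[0,t_*]\subset[0,T]$, with the same initial density and with $\Phi_0=0$. The flows and the time $t_*$ depend on the index $k$ or on $\kappa$.
\begin{description}
\item[(i)] Let $d\ge2$, $1<m<3/2$, $\kappa>0$, and $\theta>0$. There are $V,\phi\in C^\infty(\T^d)$, positive numbers $\delta_k\to0$, and flows with potentials $V$ and $V+\delta_k\phi$ such that
\[
\delta_k^{-\theta}\,\cW_1(\rho_{t_*},\wh\rho_{t_*})\to\infty.
\]
The initial densities are bounded in $C^2$, and all the densities are uniformly bounded.
\item[(ii)] Let $d\ge2$ and $m>1$. There are $V,\phi\in C^\infty(\T^d)$, an initial density, and $c,c'>0$ such that, for all small $\kappa$, flows with potentials $V$ and $V+c'\kappa^{1/(2m-2)}\phi$ satisfy $\cW_1(\rho_{t_*},\wh\rho_{t_*})\ge c$.
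\item[(iii)] Let $m>1$ and $\kappa>0$. On $\R^2$, there are a harmonic potential $V$, functions $\phi_k\in C_c^\infty$ that tend to zero in every $C^j$ norm, and flows with potentials $V$ and $V+\phi_k$ such that $\cW_1(\rho_{t_*},\wh\rho_{t_*})\ge c>0$.
\end{description}
\end{theorem}

\begin{proof}
In (i) and (ii), it suffices to take $d=2$. Extending a flow uniformly in the other variables only changes $\kappa$ by a constant factor.

We follow the cloud for $n$ periods. We take $n=1$ in (ii) and (iii), and we fix $n>17/(\theta(3-2m))$ in (i). Since $\tau\le C$, we can fix $\omega$ such that $t_*=2n\tau/\omega\le T$ for all small $\eps$. Constants may now depend on $n$ and $\omega$, and also on $\kappa$ in (i) and (iii).

The closed discs $\mathbb D_0,\mathbb D_1\subset\T^2$ of radius $2$ centered at $(0,0)$ and $(\pi,\pi)$ are disjoint. Choose smooth functions with
\[
V=\tfrac12\omega^2|x|^2,\qquad\phi=\tfrac12\omega^2(x_1^2-x_2^2)\qquad\text{on }\mathbb D_0.
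\]
Release a round cloud of mass $\mu$ and radius $1$ from rest at the center of $\mathbb D_0$. Under $V$, its radius is $R$. Under $V+\delta\phi$, its state after $j$ periods is $z_j=\mathcal M^j(z_0)$, where $z_0=(0,0,0,0,\delta)$. As long as Lemma~\ref{lem:period} applies, its semi-axes lie between $R/2$ and $3R/2$, so it stays inside $\mathbb D_0$.

The integral of $\phi$ against the cloud is a fixed positive multiple of $\mu(a_1^2-a_2^2)=4\mu ab$. Using $\phi$ as a Lipschitz test function, we get
\begin{equation}\label{detect}
\cW_1(\rho_{t_*},\wh\rho_{t_*})\ge c\mu\,|b_n|,
\end{equation}
where $b_n$ is the $b$-component of $z_n$. The $b$-component of $L^nz_0$ is $\delta B_n$.

\emph{Proof of (ii).} Take $\mu=1$. By Lemmas~\ref{lem:linear} and~\ref{lem:period},
\begin{equation}\label{one}
b_1\ge c\delta/\eps-C\delta^2/\eps^2\ge c\delta/\eps\qquad\text{for }0<\delta\le c_2\eps,
\end{equation}
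if $c_2$ is small. Choose $\delta=c_2\eps$, and apply \eqref{epsilon} and \eqref{detect}.

\emph{Proof of (iii).} Let $V=\frac12\omega^2|x|^2$ on $\R^2$, and extend $\phi$ from $\mathbb D_0$ to a function in $C_c^\infty(\R^2)$. Release a cloud of unit mass and radius $k$, and put $\phi_k=\delta k^2\phi(\cdot/k)$. After lengths are divided by $k$, \eqref{axes} becomes \eqref{ab} with $\eps\asymp k^{-1-1/\nu}$. Choose $\delta=\eps/k$. Then $\|\phi_k\|_{C^j}\le C_jk^{-1/\nu}$ for every $j$. For large $k$, \eqref{detect} and \eqref{one}, in the original unit of length, give $\cW_1\ge ck\delta/\eps=c$.

\emph{Proof of (i).} Here $\kappa$ is fixed, and we let $\mu\asymp\eps^2$ tend to zero. On $\mathbb D_1$, take $\phi=0$ and $V=\frac12\lambda(1)|x-(\pi,\pi)|^2$. By \eqref{axes}, a round cloud of mass $1-\mu$ and radius $(1-\mu)^{\nu/(2\nu+2)}$ centered in $\mathbb D_1$ is stationary for both potentials. We add it to both flows, which does not affect \eqref{detect}. The initial densities are bounded in $C^2$ because $1/\nu>2$. The moving cloud has density at most $C\mu/R^2\le C$.

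The matrix $L$ is block triangular. The block of $\delta$ is $1$, and the block of $(b,\dot b)$ has eigenvalues $\Lambda^{\pm1}$. The remaining block has determinant one, and its equation has the periodic solution $\dot R$, so both its eigenvalues equal $1$. Thus the spectral radius of $L$ is $\Lambda$, and $1<\Lambda\le C/\eps$.

In a Schur triangularization of $L$, the diagonal part has norm $\Lambda$ and the strictly triangular part has norm at most $C/\eps$. Any product of these two matrices with five or more strictly triangular factors vanishes. Hence
\[
\|L^j\|\le K\Lambda^j\quad(0\le j\le n),\qquad K=C\eps^{-4}.
\]

Choose $\delta=\eps^{15}\Lambda^{-n}$. We claim that $|z_j|\le2K\Lambda^j\delta$ for $0\le j\le n$. Suppose that this holds for all $i<j$. Then $|z_i|\le C\eps^{11}$, so Lemma~\ref{lem:period} applies to each $z_i$, and
\[
|z_j-L^jz_0|\le\sum_{i<j}K\Lambda^{j-1-i}\,C\eps^{-2}(2K\Lambda^i\delta)^2
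\le C\eps^{-14}(\Lambda^j\delta)^2\le C\eps\,\Lambda^j\delta.
\]
This proves the claim for small $\eps$. Since $B_1\ge c/\eps\ge c\Lambda$, the case $j=n$ and Lemma~\ref{lem:linear} give
\[
b_n\ge\delta B_1\Lambda^{n-1}-C\eps^{16}\ge c\eps^{15}.
\]
By \eqref{detect}, $\cW_1(\rho_{t_*},\wh\rho_{t_*})\ge c\eps^{17}$. On the other hand, $\delta^\theta\le C\eps^{\theta n(3-2m)}$, and this exponent exceeds $17$. Letting $\eps\to0$ along a sequence completes the proof.
\end{proof}

\begin{remark}
Since $\cW_2\ge\cW_1$, the same lower bounds hold for $\cW_2$. In (i), the direction $\phi$ is a fixed smooth function. Hence no H\"older version of \eqref{hoy} holds for $1<m<3/2$ and $d\ge2$ in any RKHS that contains $C^\infty(\T^d)$, such as a Sobolev space of any order above $d/2$. These potentials are not analytic, so the statement does not cover Gaussian kernels.
\end{remark}

\section{Conclusion}

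The hypothesis $\mathcal U=0$ in the stability estimate of \cite{HOY} cannot be dropped. For the Fisher information and a common initial state, the correct replacement is the modulus $\delta+\sqrt{\hbar\delta}$. At fixed $\hbar$, an error bound for the potentials therefore keeps its order in $\cW_1$ and, in the worst case, loses half of it in $\cW_2$. For power laws, even H\"older stability can fail. These lower bounds concern the map from potentials to trajectories. They do not exclude better estimates for a particular estimator, or estimates whose constants depend on the solution.

Some cases remain open. For flows confined to $\mathcal P_+$, we have identified the optimal exponent at fixed $\hbar$, but not the joint dependence on $\delta$ and $\hbar$. For power laws, our examples contain vacuum and need at least two dimensions. They do not decide the case of a fixed $\kappa$ and $m\ge3/2$ on the torus, which includes the value $m=2$ used in the periodic experiments of \cite{HOY}.

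\appendix
\section{Proofs of the lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:comm}}
\begin{proof}
Fix $s$ and $k\ne0$, and consider the unitary operators
\[
F(r)=S(t,r)\,G_k(r-s)\,S(r,t),\qquad s\le r\le t.
\]
They join $F(s)=\cA_s[e_k]$ to $F(t)=G_k(t-s)$. Because $P_r$ is bounded and continuous, $S_0(-r)S(r,t)$ and its adjoint are strongly $C^1$ in $r$. Hence so is $F$, and \eqref{weyl} gives
\[
F'(r)=\frac i\hbar S(t,r)\,[P_r,G_k(r-s)]\,S(r,t)=i\cA_r[q_r]F(r),\qquad
q_r=\frac{P_r-P_r(\cdot-\hbar(r-s)k)}{\hbar}.
\]
The function $q_r$ is real, and $|\mathsf c_l(q_r)|\le(r-s)|k||l||\mathsf c_l(P_r)|$. Therefore
\[
|q_r|_1\le(r-s)|k|M_2,\qquad|q_r|_2\le T|k|M.
\]
For bounded $f$, integrating $(F^*fF)'=iF^*[f,\cA_r[q_r]]F$ from $r$ to $t$ gives
\begin{equation}\label{key}
F(r)^*[f,F(r)]=f\big(\cdot+\hbar(t-s)k\big)-f-i\int_r^tF(u)^*[f,\cA_u[q_u]]F(u)\,du.
\end{equation}

(i) We may assume that $\Lip(f)\le1$. The function $\alpha(s)=\sup_{k\ne0}|k|^{-1}\|[f,\cA_s[e_k]]\|$ is bounded and lower semicontinuous. Expanding $\phi$ in its Fourier series gives $\|[f,\cA_s[\phi]]\|\le\alpha(s)|\phi|_1$. By \eqref{key}, for all $r\in[s,t]$,
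\begin{equation}\label{volterra}
\frac{\|[f,F(r)]\|}{|k|}\le\hbar(t-s)+M_2\int_s^t(u-s)\alpha(u)\,du.
\end{equation}
Taking $r=s$ and the supremum over $k$ gives a Volterra inequality for $\alpha$. The corresponding equality is solved by $\hbar\sigma(t-s)$. Hence $\alpha(s)\le\hbar\sigma(t-s)$, which proves (i). Inserting this bound in \eqref{volterra} also gives $\|[f,F(r)]\|\le\hbar\sigma(T)|k|$ for all $r\in[s,t]$.

(ii) We have $\Lip(w)\le1$ and $w\ge\hbar$. The last bound, with $f=w$, gives
\[
\|wF(u)w^{-1}\|\le1+\hbar^{-1}\|[w,F(u)]\|\le(1+\sigma(T))|k|.
\]
By Taylor's formula,
\[
|h(x+\hbar(t-s)k)-h(x)|\le\hbar T|k||\nabla h(x)|+\tfrac12\hbar^2T^2|k|^2\le\hbar(T+T^2)|k|^2w(x).
\]
The function $\beta(s)=\sup_{k\ne0}|k|^{-2}\|[h,\cA_s[e_k]]w^{-1}\|$ is bounded and lower semicontinuous, and $\|[h,\cA_s[\phi]]w^{-1}\|\le\beta(s)|\phi|_2$. Take $f=h$ and $r=s$ in \eqref{key}, multiply on the right by $w^{-1}$, and write the integrand as
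\[
F(u)^*\cdot[h,\cA_u[q_u]]w^{-1}\cdot wF(u)w^{-1}.
\]
Its norm is at most $\beta(u)\,TM(1+\sigma(T))|k|^2$. Dividing by $|k|^2$ and taking the supremum over $k$, we obtain
\[
\beta(s)\le\hbar(T+T^2)+TM(1+\sigma(T))\int_s^t\beta(u)\,du.
\]
Gr\"onwall's inequality gives $\beta\le C(M,T)\hbar$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:test}}
\begin{proof}
We use the periodic form of Brenier's theorem \cite{CE}. There is a convex function $u$ on $\R^d$ such that $u-|x|^2/2$ is periodic, the map induced by $\nabla u$ on $\T^d$ pushes $\rho$ to $\wh\rho$, and $\cW_2^2(\rho,\wh\rho)=\int|\nabla u(x)-x|^2\rho\,dx$. Define the periodic function
\[
h(z)=\tfrac12\min_{x\in\R^d}\big\{u(x)-\tfrac12|x|^2+|x-z|^2\big\}
=\tfrac12\min_{x\in\R^d}\big\{u(x)+\tfrac12|x-2z|^2\big\}-\tfrac12|z|^2.
\]
Let $J=(\mathrm{Id}+\partial u)^{-1}$ be the proximal map of $u$. The Moreau envelope of $u$ has gradient $\mathrm{Id}-J$, and $2J-\mathrm{Id}$ is nonexpansive \cite{Mor}. Thus $\nabla h(z)=z-J(2z)$, and this map is $1$-Lipschitz.

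At a point $x$ where $u$ is differentiable, put $y=\nabla u(x)$, $z=(x+y)/2$, and $v=(y-x)/2$. Then $J(2z)=x$, so $\nabla h(z)=v$. Expanding around $z$, we get
\[
h(y)-h(x)\ge2|v|^2-|v|^2=\tfrac14|y-x|^2,\qquad|\nabla h(x)|\le2|v|=|y-x|.
\]
Integrating the first inequality and the square of the second against $\rho$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:first}}
\begin{proof}
For the potentials \eqref{pair}, we have $\cA_s[\phi_s]=\delta(G-G^*)/(2i)$, where $G=G_1(t-s)$. Put $y=\hbar(t-s)/2$. By \eqref{weyl},
\[
[G,f]\psi(x)=e^{i(x-y)}\big(f(x-2y)-f(x)\big)\psi(x-2y).
\]
The same formula holds for any function in place of $\psi$, so $\|[\cA_s[\phi_s],f]\|\le\delta\|f-f(\cdot-2y)\|_\infty$. The change of variable $x\mapsto x+y$ gives
\[
i\langle\psi,[\cA_s[\phi_s],f]\psi\rangle=\delta\operatorname{Re}\langle\psi,[G,f]\psi\rangle=-\delta I_f(y).
\]
By \eqref{path}, $\|\chi(s)-\psi\|\le\delta s/\hbar$. Replacing $\chi(s)$ by $\psi$ in \eqref{difference} therefore produces the stated main term, with an error of at most
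\[
\frac1\hbar\int_0^t\frac{2\delta s}{\hbar}\,\delta\,ds\,\sup_{0\le z\le\hbar t}\|f-f(\cdot-z)\|_\infty.
\]
The last assertion follows from $\sin(x+y)-\sin(x-y)=2\cos x\sin y$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear}}
\begin{proof}
\emph{The orbit.} Let $E(R)$ be the expression for $\dot R^2$ in \eqref{R}. It is concave and vanishes at $R=1$. For small $\eps$, we have $E(\eps/2)<0$, $E(2\eps)\ge c$, and $E(1/2)\ge c$. Hence the minimum $r_0=R(0)$ lies in $(\eps/2,2\eps)$. By concavity,
\[
E\ge c\,\frac{R-r_0}{\eps}\ \text{ on }[r_0,2\eps],\qquad
E\ge c\ \text{ on }[2\eps,\tfrac12],\qquad
E\ge c(1-R)\ \text{ on }[\tfrac12,1].
\]
Integrating $dt=dR/\sqrt E$ gives $t\le CR(t)$ on $[0,\tau]$. Together with $|\dot R|\le2$, this proves that $R\asymp\eps+|t|$ and $\tau\asymp1$.

\emph{Comparison with $\dot R$.} The function $g=\dot R$ is positive on $(0,\tau)$ and vanishes at both endpoints. It satisfies
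\[
\ddot g+(1+(2\nu+1)p_0)g=0,\qquad\dot g(0)\asymp1/\eps,\qquad-1\le\dot g(\tau)<0.
\]
Every solution $y$ of $\ddot y+(1+p_0)y=0$ therefore obeys
\begin{equation}\label{wronski}
\frac d{dt}(g\dot y-y\dot g)=2\nu p_0gy,\qquad\frac d{dt}(R\dot y-y\dot R)=-2p_0Ry.
\end{equation}
Let $u$, $v$, $y_*$ be the solutions with
\[
(u,\dot u)(0)=(1,0),\qquad(v,\dot v)(0)=(0,1),\qquad(y_*,\dot y_*)(\tau)=(0,-1).
\]

By the first identity in \eqref{wronski}, $v/g$ increases from $1/\dot g(0)$ as long as $v>0$. Hence $v\ge c\eps g>0$ on all of $(0,\tau)$. Once $R(t)\ge3\eps$, the same identity gives
\[
g^2\frac d{dt}\frac vg\ge c\eps\int_0^tp_0g^2\,ds\ge c\eps\int_{2\eps}^{3\eps}p_0\sqrt E\,dR\ge c.
\]
Since $g\le2$, the passage from $R=3\eps$ to $R=1/4$ takes a time of at least $c$, after which $v/g\ge c$. Thus $v\ge c$ on the subinterval of $(0,\tau)$ where $1/4\le R\le1/2$, and this subinterval has length at least $c$. With the second identity in \eqref{wronski}, we obtain
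\begin{equation}\label{v}
\int_0^\tau vR\,dt\ge c,\qquad\dot v(\tau)=r_0-2\int_0^\tau p_0Rv\,dt\le2\eps-c\eps^{2\nu}.
\end{equation}

The same comparison, run backward from $\tau$, shows that $y_*/g$ decreases on $(0,\tau)$ to the limit $1/|\dot g(\tau)|\ge1$. Hence $y_*\ge g\ge0$ on $[0,\tau]$. In particular, $y_*$ is concave there, so $y_*\le\tau$. Moreover,
\begin{equation}\label{ystar}
\dot y_*(0)=-1+\int_0^\tau(1+p_0)y_*\,dt\ge-1+\int_{r_0}^1p_0\,dR\ge c/\eps.
\end{equation}

\emph{One period.} Multiply \eqref{forced} by $y_*$ and integrate by parts. Since $y_*(-t)=y_*(t)-2\dot y_*(0)v(t)$, we get
\[
B_1=-\int_{-\tau}^\tau y_*R\,dt=2\dot y_*(0)\int_0^\tau vR\,dt-2\int_0^\tau y_*R\,dt\ge c/\eps,
\]
by \eqref{v} and \eqref{ystar}.

\emph{Several periods.} The function $u$ is even, $v$ is odd, and their Wronskian is $1$. Hence the monodromy matrix from $-\tau$ to $\tau$ has half-trace
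\[
D=u(\tau)\dot v(\tau)+\dot u(\tau)v(\tau)=2u(\tau)\dot v(\tau)-1.
\]
The Wronskian of $u$ and $y_*$ gives $u(\tau)=-\dot y_*(0)\le-c/\eps$. If $m<3/2$, then $2\nu<1$, and \eqref{v} gives $\dot v(\tau)\le-c\eps^{2\nu}$. Thus $D\ge c\eps^{2\nu-1}=c\eps^{-(3-2m)}$. Write $D=\cosh\vartheta$ with $\vartheta>0$. The multipliers are then $\Lambda^{\pm1}$, with $\Lambda=e^\vartheta\ge D$.

The forcing in \eqref{forced} is periodic, so the Cayley--Hamilton theorem shows that $B_{n+1}-2DB_n+B_{n-1}$ is independent of $n\in\Z$. The function $B$ is even about $-\tau$, so $B_{-1}=B_1$, while $B_0=0$. The constant is therefore $2B_1$. Solving the recurrence gives
\[
B_n=B_1\frac{\sinh^2(n\vartheta/2)}{\sinh^2(\vartheta/2)}\ge B_1\Lambda^{n-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:period}}
\begin{proof}
Put $\xi=(a-R,b)$. The pressure terms in \eqref{ab} are homogeneous in $(a,b)$. As long as $|\xi|\le R/4$, Taylor's formula therefore gives
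\begin{equation}\label{xi}
\ddot\xi=-H\xi-(0,\delta R)+N,\qquad|N|\le Cp_0\frac{|\xi|^2}{R}+|\delta||\xi|,
\end{equation}
where $H=\operatorname{diag}(1+(2\nu+1)p_0,\,1+p_0)$.

Introduce the weight $\gamma(t)=1+\max\{t,0\}/\eps$. Since $R\asymp\eps+|t|$, we have
\begin{equation}\label{weight}
\eps\gamma(t)\le CR(t),\qquad(t-s)\gamma(s)\le CR(s)\gamma(t),\qquad-\tau\le s\le t\le\tau.
\end{equation}
Indeed, $(t-s)\gamma(s)\le(\eps+|s|)\gamma(t)$ in each of the cases $t\le0$, $s\le0\le t$, and $s\ge0$. Also, integrating the first equation in \eqref{R} over a period gives $\int_{-\tau}^\tau p_0R=\int_{-\tau}^\tau R\le C$.

Suppose that $\ddot\zeta=-H\zeta+\mathsf f$ on $[-\tau,t_1]$, where $t_1\le\tau$, and put $\|\zeta\|_*=\sup_{[-\tau,t_1]}|\zeta|/\gamma$. Set
\[
A=|\zeta(-\tau)|+|\dot\zeta(-\tau)|+\int_{-\tau}^{t_1}\frac{R|\mathsf f|}{\gamma}\,ds.
\]
Integrating twice and using the second inequality in \eqref{weight}, we obtain
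\[
\frac{|\zeta(t)|}{\gamma(t)}\le CA+C\int_{-\tau}^tR(1+p_0)\frac{|\zeta|}{\gamma}\,ds.
\]
Gr\"onwall's inequality gives $\|\zeta\|_*\le CA$. Integrating once and using the first inequality in \eqref{weight} then gives $|\dot\zeta|\le CA/\eps$. Since $\gamma\le C/\eps$, we conclude that
\begin{equation}\label{linear}
\|\zeta\|_*+\eps|\zeta(t_1)|+\eps|\dot\zeta(t_1)|\le CA.
\end{equation}
With $\mathsf f=-(0,\delta R)$ and $t_1=\tau$, this proves that $\|L\|\le C/\eps$.

For the nonlinear equation, \eqref{xi} and \eqref{weight} give
\[
\int_{-\tau}^{t_1}\frac{R|N|}{\gamma}\,ds
\le C\|\xi\|_*^2\int_{-\tau}^\tau p_0\gamma\,ds+C|z|\,\|\xi\|_*
\le\frac C\eps\|\xi\|_*^2+C|z|\,\|\xi\|_*.
\]
By \eqref{linear}, on every initial interval where $|\xi|\le R/4$, we have
\[
\|\xi\|_*\le C|z|+\frac C\eps\|\xi\|_*^2+C|z|\,\|\xi\|_*.
\]
If $|z|\le c\eps$ with $c$ small, a continuity argument in $t_1$ gives $\|\xi\|_*\le C|z|$. Then $|\xi|\le C|z|R/\eps\le R/8$, so the solution and these bounds extend to $t_1=\tau$.

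Finally, the difference between $\xi$ and the solution of the linearized equation has zero initial data and forcing $N$. For it, $A\le C|z|^2/\eps$, and \eqref{linear} gives $|\mathcal M(z)-Lz|\le C|z|^2/\eps^2$.
\end{proof}

\footnotesize
\begin{thebibliography}{99}
\bibitem{BPS} N.~Benedikter, M.~Porta, and B.~Schlein. Mean-field evolution of fermionic systems. \emph{Comm. Math. Phys.}, 331:1087--1131, 2014.
\bibitem{BK} M.~V. Berry and S.~Klein. Integer, fractional and fractal Talbot effects. \emph{J. Modern Opt.}, 43:2139--2164, 1996.
\bibitem{BB} K.~Bo\l botowski and G.~Bouchitt\'e. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\R^d)$. arXiv:2511.00232, 2025.
\bibitem{CEMT} J.~A. Carrillo, G.~Estrada-Rodriguez, L.~Mikolas, and S.~Tang. Sparse identification of nonlocal interaction kernels in nonlinear gradient flow equations via partial inversion. \emph{Math. Models Methods Appl. Sci.}, 35:1073--1131, 2025.
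\bibitem{CLZ} S.-N. Chow, W.~Li, and H.~Zhou. Wasserstein Hamiltonian flows. \emph{J. Differential Equations}, 268:1205--1219, 2020.
\bibitem{CE} D.~Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 329:199--202, 1999.
\bibitem{Daf} C.~M. Dafermos. The second law of thermodynamics and stability. \emph{Arch. Ration. Mech. Anal.}, 70:167--179, 1979.
\bibitem{DMP} F.~Dalfovo, C.~Minniti, and L.~P. Pitaevskii. Frequency shift and mode coupling in the nonlinear dynamics of a Bose-condensed gas. \emph{Phys. Rev. A}, 56:4855, 1997.
\bibitem{Dob} R.~L. Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.}, 13:115--123, 1979.
\bibitem{Dys} F.~J. Dyson. Dynamics of a spinning gas cloud. \emph{J. Math. Mech.}, 18:91--101, 1968.
\bibitem{GMP} F.~Golse, C.~Mouhot, and T.~Paul. On the mean field and classical limits of quantum mechanics. \emph{Comm. Math. Phys.}, 343:165--205, 2016.
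\bibitem{GP17} F.~Golse and T.~Paul. The Schr\"odinger equation in the mean-field and semiclassical regime. arXiv:1510.06681, 2015.
\bibitem{GP21} F.~Golse and T.~Paul. Time dependent quantum perturbations uniform in the semiclassical regime. arXiv:2102.05177, 2021.
\bibitem{HOY} J.~Hu, J.-P. Ortega, and D.~Yin. A kernel method for the learning of Wasserstein geometric flows. arXiv:2511.06655, 2025.
\bibitem{IL} M.~Iacobelli and L.~Lafleche. Enhanced stability in quantum optimal transport pseudometrics: from Hartree to Vlasov--Poisson. arXiv:2401.05773, 2024.
\bibitem{KT} B.~L. Keyfitz and F.~Tiglay. Nonuniform dependence on initial data for compressible gas dynamics: the periodic Cauchy problem. arXiv:1611.05840, 2016.
\bibitem{Mor} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.
\bibitem{Rio} E.~Rio. Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45:802--817, 2009.
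\bibitem{Sid} T.~C. Sideris. Global existence and asymptotic behavior of affine motion of 3D ideal fluids surrounded by vacuum. \emph{Arch. Ration. Mech. Anal.}, 225:141--176, 2017.
\end{thebibliography}
\end{document}
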